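# Multi-Objective Generalized Linear Bandits with Unknown Smooth Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective generalized linear bandits, each of $m$ objectives has mean $\mu_i(\theta_i^\top x)$, and the learner should keep its Pareto regret small while treating all Pareto optimal arms alike. The Pareto front does not depend on the increasing links $\mu_i$, yet existing algorithms must know them. We determine the cost of not knowing them. The arm set is any fixed finite subset of the unit ball of $\mathbb R^d$. Coefficients and rewards are bounded, and the links have Lipschitz derivatives lying between two positive constants. We call a learner fair if, with high probability, in at least half of the rounds it draws uniformly from a set containing the whole front.

We give a fair learner with Pareto regret $\tilde O(\sqrt{d(d+m)T}+md^3)$, whatever the number of arms. We also prove that every fair learner has worst-case regret $\Omega(\sqrt{d(d+m)T})$, provided that $d\ge5$, the allowed slopes span a factor of four, and $T$ exceeds a polynomial in $d$ and $m$. In this range, the known-link rate $\tilde O(d\sqrt T)$ survives exactly when $m=\tilde O(d)$. Similar bounds hold for identifying the front. The results are statistical, and the algorithm is not computationally efficient.

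## 1 Introduction

Many sequential decisions are judged by several criteria at once. In multi-objective bandits [Drugan and Nowé, 2013], pulling an arm returns a reward vector, and arms are compared in the Pareto order. The learner has two duties. It should rarely play arms that are far from the Pareto front, and it should be fair to the arms on the front. The second duty is what makes the problem multi-objective, since optimizing any one objective already meets the first.

Lu et al. [2019] brought arm features into this problem. In their multi-objective generalized linear bandits (MOGLB), an arm is a vector $x\in\mathbb R^d$ and

$$\mathbb E[y^i\mid x]=\mu_i(\theta_i^\top x),\qquad i=1,\dots,m,$$

with known links $\mu_i$. Their algorithm has Pareto regret $\tilde O(d\sqrt T)$, and they assess its fairness experimentally. They observe that the links can be dropped when arms are compared, because increasing maps preserve the Pareto order. Their estimator still needs the links.

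This observation raises a basic question. *If the front does not depend on the links, what does it cost to learn the front without them?* One might expect a nonparametric rate. A single-objective learner eventually needs its link only near the optimum, whereas a Pareto front can run through the whole range of every link. Indeed, with unknown smooth links, maximizing just the sum of two objectives costs $\Omega(T^{3/5})$ regret in dimension one (Section 3.4).

We show that the whole front can nevertheless be learned at the parametric rate, and we find the optimal dependence on both $d$ and $m$. We consider a fixed finite arm set, and add to the assumptions of Lu et al. that each $\mu_i'$ is Lipschitz. Fairness means uniform play over a superset of the front in at least half of the rounds. When $d\ge5$, the allowed slopes span a factor of four, and $T$ is at least polynomial in $d$ and $m$, the minimax Pareto regret of fair learners is

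$$\tilde\Theta\big(\sqrt{d(d+m)T}\big).$$

Under the same conditions on $d$ and the links, identifying the front to a polynomially small accuracy $\epsilon$ takes $\tilde\Theta(d(d+m)/\epsilon^2)$ pulls. So the $d^2/\epsilon^2$ cost of a linear model is paid once, and each unknown link adds only $d/\epsilon^2$.

The proof overcomes two obstacles.

- **Unknown slopes.** Differences between arms with nearly equal means are linear in $\theta_i$, up to a slope that varies along the link. Errors in estimated slopes can be amplified by $\sqrt d$ in a regression. We therefore never estimate the slopes. We forecast the differences, build an experimental design from the forecast itself, and show that a calibration condition forces the average forecast to be uniformly accurate.
- **Sharing pulls.** An unknown link can absorb small changes in the means of well-separated arms, so pulls that are informative for one objective may be useless for another. We construct a design that stays informative in all but a few directions under *every* partition of the arms into polynomially many parts. Each objective pays separately only for the directions it loses.

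## 2 Related Work

We review bandits with known and unknown links, multi-objective bandits, and the tools that we borrow.

### 2.1 Generalized Linear and Single-Index Bandits

The rate $d\sqrt T$ is optimal up to logarithms for linear bandits [Dani et al., 2008] and extends to known links [Filippi et al., 2010]. For one objective with an unknown increasing link, Kang et al. [2026] obtain regret $\tilde O(dK^{3/2}\sqrt T)$ when $K$ arms are drawn in each round from a known density. Dey et al. [2026] and Ma and Cai [2025] study further single-index bandit models. Gajjar et al. [2024] study active single-index regression on arbitrary points under squared loss. These works concern a scalar response. Keeping a Pareto front requires correct comparisons across the whole range of $m$ links.

### 2.2 Multi-Objective Bandits

Our model and regret are those of Lu et al. [2019], the closest earlier work. Eliminating dominated arms goes back to Auer et al. [2016]. Kim et al. [2023] and Kone et al. [2025] identify the front in linear models. Xu [2026] proves gap-dependent guarantees for balanced sampling of the front in unstructured bandits, under a different fairness measure. We know of no published bound for MOGLB with unknown links.

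### 2.3 Forecasting and Experimental Design

Lemma 3 is a version of defensive forecasting [Vovk et al., 2005], with randomized forecasts as in Foster and Hart [2021] and exponential weights over tests as in Gupta et al. [2022]. Gollakota et al. [2023] use calibration to learn single-index models in mean square. Centering features to remove an unknown offset is taken from semiparametric bandits [Krishnamurthy et al., 2018].

We also use the design argument of Kiefer and Wolfowitz [1960], the determinant potential of Abbasi-Yadkori et al. [2011], and the treatment of misspecification in Lattimore et al. [2020]. Our successive thinning of the arm set is a form of chaining; see Katz-Samuels et al. [2020] for empirical-process methods in bandit design. The new ingredients are Lemmas 2 and 4.

## 3 MOGLB with Unknown Links

This section fixes notation, defines the model, describes the algorithm and states the results.

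### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_V=\sqrt{x^\top Vx}$. The standard basis vectors are $e_j$. For a finite set $A$, $\mathrm{Cov}(A)$ is the covariance of the uniform distribution on $A$. Constants in $O(\cdot)$ depend only on the slope bound $\kappa$ below. The notation $\tilde O$ also hides powers of the logarithms of $d$, $m$, $1/\delta$, and the horizon or inverse accuracy.

### 3.2 Learning Model

#### Problem Formulation

The learner knows a set $\mathcal X\subset\mathbb R^d$ of $K$ arms. Put $\bar d=\min\{d,\ln K\}$. In round $t$ it draws $x_t$ from a distribution $\Pi_t$ of its choice and observes a fresh reward vector $y_t\in\mathbb R^m$ with means

$$f_i(x_t)=\mu_i(\theta_i^\top x_t),\qquad i\in[m].$$

The coordinates of $y_t$ may be dependent. Both $\theta_i$ and $\mu_i$ are unknown.

**Assumption 1.** $\|x\|\le1$ for all $x\in\mathcal X$, and $\|\theta_i\|\le1$ for all $i$.

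**Assumption 2.** $|y_t^i|\le1$ almost surely.

**Assumption 3.** On $[-1,1]$, each $\mu_i'$ is 1-Lipschitz and satisfies $\kappa\le\mu_i'\le1$, for a known $\kappa>0$.

Other constant bounds reduce to these by rescaling, which changes only $\kappa$. The linear, logit and probit models are therefore covered.

#### Performance Metric

**Definition 1 (Pareto front and regret).** An arm is Pareto optimal if no arm is at least as good in every $f_i$ and better in one. These arms form the front $\mathcal O^*$. The Pareto suboptimality gap and the Pareto regret are

$$\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}\big(f_i(x')-f_i(x)\big),\qquad PR(T)=\sum_{t=1}^T\Delta x_t .$$

**Definition 2 (Fairness).** Round $t$ is fair if $\Pi_t$ is uniform on a set containing $\mathcal O^*$. A learner is $\delta$-fair if, on every instance, with probability at least $1-\delta$ at least half of the $T$ rounds are fair.

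Our lower bound uses only a weak consequence of fairness: with probability at least $1-\delta$, every $x\in\mathcal O^*$ has $\sum_t\Pi_t(x)\ge T/(2K)$.

**Definition 3 (Identification).** An $(\epsilon_*,\delta)$-identification procedure returns, on every instance and with probability at least $1-\delta$, a set $\mathcal O$ with $\mathcal O^*\subseteq\mathcal O\subseteq\{x:\Delta x\le\epsilon_*\}$. Its budget is the largest number of pulls it can make.

### 3.3 Algorithm

Given $\delta,\epsilon_*\in(0,1)$, set

$$\Lambda=C_0\ln\frac{2dm}{\delta\epsilon_*},\qquad w=\frac1{\Lambda^4\sqrt d}.$$

Here $C_0$ is a large constant depending only on $\kappa$. It is chosen last, and constants in $O(\cdot)$ do not depend on it. We repeatedly use that any fixed polynomial in $d,m,1/\delta,1/\epsilon_*,\Lambda$ is at most $e^{\Lambda/4}$ once $C_0$ is large.

The algorithm keeps a set $\mathcal O$ of surviving arms and a comparison table. For each objective and each pair of surviving arms, the table either declares a winner or leaves the pair *tied*. The table is *valid at scale $\epsilon$* if tied arms differ in mean by at most $\epsilon$ and every winner is ahead by at least $\epsilon/2$.

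> **Algorithm 1: Link-Free Elimination**
>
> 1. Set $\mathcal O=\mathcal X$. Compute estimates $\hat f_i$ with uniform error at most $w$ (Lemma 5). In objective $i$, declare $x$ the winner over $x'$ if $\hat f_i(x)-\hat f_i(x')\ge6w$. Set $\epsilon=8w$.
> 2. Remove from $\mathcal O$ every arm that loses to one and the same arm of $\mathcal O$ in all objectives.
> 3. If $\epsilon\le\epsilon_*$, stop and return $\mathcal O$.
> 4. Run Refine to estimate the difference of every tied pair. Declare a winner whenever its estimated lead is at least $3\epsilon/8$. Halve $\epsilon$ and go to Step 2.

For regret minimization, the pulls requested by Algorithm 1 are made in even rounds. In odd rounds, and in all rounds after it stops, the learner draws uniformly from the current $\mathcal O$.

Refine first groups the arms by value. For each objective $i$, it picks a maximal subset of $\mathcal O$ with no tied pair and calls its members *centers*. Each arm $x$ is assigned to a center $c_i(x)$ that equals $x$ or is tied with it. The resulting classes are the *$i$-cells*. With a valid table there are at most $5/\epsilon$ such cells, and $f_i$ varies by at most $2\epsilon$ on each. If there are more cells, the algorithm stops.

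Refine then shrinks the arm set by *thinning*. Given a set $S$ split into clusters, choose, for each $i$, one representative from each nonempty intersection of a cluster with an $i$-cell. The *$i$-parent* of $x\in S$ is the representative of its intersection. Replace $S$ by the set of all representatives, over all $i$.

> **Refine**
>
> 1. Start with $S=\mathcal O$. Thin $S$ using at most $(1+4\Lambda^2/\epsilon)^d$ clusters of Euclidean diameter at most $\epsilon/\Lambda^2$, obtained from a maximal packing. Estimate each arm–parent difference by zero.
> 2. While $|S|>e^\Lambda$: take the clusters of Lemma 2, use Lemma 4 to estimate the difference in $f_i$ between each arm and its $i$-parent for every $i$, and thin $S$.
> 3. For each pair tied in objective $i$, follow $i$-parents to its two ancestors in the final $S$. Estimate all these ancestor differences with one call to Lemma 4.
> 4. Add the estimates along the two chains of parents to estimate each tied difference.

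### 3.4 Theoretical Guarantees

The first theorem gives the cost of halving the scale.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\epsilon_*<\epsilon\le8w$, every $\hat f_i$ has uniform error at most $w$, and the table is valid at scale $\epsilon$. Then Refine makes $O(\Lambda^{10}d(\bar d+m)/\epsilon^2)$ pulls, all in $\mathcal O$. With probability at least $1-2m\Lambda e^{-\Lambda}$, it estimates every tied difference within $\epsilon/8$.*

This yields our upper bounds.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 is an $(\epsilon_*,\delta)$-identification procedure with budget*

$$\tilde O\big(d(\bar d+m)/\epsilon_*^2+md^3\big).$$

*For $T\ge2$ and $\epsilon_*=1/T$, the associated learner is $\delta$-fair, and with probability at least $1-\delta$,*

$$PR(T)=\tilde O\big(\sqrt{d(\bar d+m)T}+md^3\big).$$

Both leading terms are optimal for worst-case arm sets.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d\ge5$, $m\ge1$ and $\kappa\le1/4$, some finite arm set has the following properties under Assumptions 1–3.*

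1. *If $T\ge Cd^5m^9$, every $\frac14$-fair learner has $\mathbb E\,PR(T)\ge c\sqrt{d(d+m)T}$ on some instance.*
2. *If $\epsilon_*\le c/(d^2m^4)$, every $(\epsilon_*,\frac14)$-identification procedure has budget at least $c\,d(d+m)/\epsilon_*^2$.*

Taking $\delta=1/T$ in Theorem 2 gives the following.

**Corollary 1.** *Under Assumptions 1–3, for $d\ge5$, $\kappa\le1/4$ and $T\ge Cd^5m^9$, the minimax expected Pareto regret of $\frac14$-fair learners, over finite arm sets, is $\tilde\Theta(\sqrt{d(d+m)T})$.*

**Remark (known links).** With known links, a standard estimator replaces both Lemma 5 and Refine. Select $\tilde O(d)$ spanning arms greedily (Lemma 1), measure each within $\tilde\Theta(\epsilon/\sqrt d)$, invert the links, and run ridge regression. The same $\tilde O(d^2/\epsilon^2)$ pulls serve all objectives, so fair regret is $\tilde O(d\sqrt T)$. In the range of Corollary 1, the price of unknown links is therefore $\sqrt{1+m/d}$, up to logarithms.

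**Remark (scalarization is harder).** Take $d=1$, $m=2$, arms $\{1/n,\dots,1\}$, $\theta_1=1$, $\theta_2=-1$ and $\mu_2(z)=z/2$. Let $\mu_1$ be $z/2$ plus a smooth bump of width $1/n$ and height $c/n^2$ at an unknown arm. Maximizing $f_1+f_2$ is then an $n$-armed problem with gap $c/n^2$. For $n\asymp T^{1/5}$, the argument of Auer et al. [2002] gives regret $\Omega(T^{3/5})$.

## 4 Analysis

We prove the three theorems in order.

### 4.1 Proof of Theorem 1

We begin with the usual determinant bound.

**Lemma 1.** *Let $V_0=\lambda I_d$ with $0<\lambda\le1$, and let $V_j=V_{j-1}+E_j$ for $j\in[J]$. If $E_j\succeq0$, $\operatorname{tr}E_j\le4$ and $\operatorname{tr}(V_{j-1}^{-1}E_j)\ge1$ for all $j$, then $J\le2d\log_2(6/\lambda)$.*

**Proof.** Each step at least doubles the determinant. With $u=J/d$, the AM–GM inequality gives $2^u\le1+4u/\lambda\le6\cdot2^{u/2}/\lambda$. ∎

The next lemma constructs the shared design. It depends on no objective. From now until the end of this subsection, $\lambda=(\epsilon w)^2$.

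**Lemma 2.** *Let $S\subseteq\mathcal X$ and $k=\ln|S|>0$. There are sets $A_1,\dots,A_J\subseteq S$ and positive weights $\omega_j$ with sum $Q\le8d\Lambda$ such that $V=\lambda I+\sum_j\omega_j\mathrm{Cov}(A_j)$ has the following properties.*

1. *$S$ splits into at most $|S|^{1/4}$ clusters of diameter at most 2 in $\|\cdot\|_{V^{-1}}$.*
2. *Fix any partition of $S$ into at most $e^\Lambda$ parts. Draw $j$ with probability $\omega_j/Q$ and $x$ uniformly from $A_j$. Let $\phi$ be $x$ minus the mean of the points of $A_j$ in the same part as $x$. Put $W=Q\,\mathbb E[\phi\phi^\top]$, or $W=0$ if $J=0$. Then $D=V-\lambda I-W$ satisfies*

$$D\succeq0,\qquad\operatorname{tr}(V^{-1}D)\le40d\Lambda^3/k .$$

**Proof.** Start from $V=\lambda I$ and put $\beta=k/(4\Lambda)$. Take a maximal $Y\subseteq S$ whose points are at pairwise distance more than 1 in $\|\cdot\|_{V^{-1}}$. If $|Y|\le|S|^{1/4}$, stop. The unit balls around $Y$ then give property 1.

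Otherwise let $v(A)=\operatorname{tr}(V^{-1}\mathrm{Cov}(A))$, and choose a nonempty $A\subseteq Y$ maximizing

$$\ln|A|-\beta\ln(1+v(A)).$$

Singletons score zero. Since $v(Y)\le1/\lambda$ and $\ln(1+1/\lambda)\le\Lambda$, the set $Y$ scores more than zero. Hence $|A|\ge2$. For independent uniform $x,x'\in A$,

$$v(A)=\tfrac12\mathbb E\|x-x'\|_{V^{-1}}^2\ge\tfrac14 .$$

Record $A$ with weight $\omega=1/v(A)\le4$, add $\omega\,\mathrm{Cov}(A)$ to $V$, and repeat. Lemma 1 gives $J\le2d\Lambda$, so $Q\le8d\Lambda$.

For property 2, consider one step. If $A'\subseteq A$ contains a fraction $s>0$ of $A$, the choice of $A$ implies

$$1+v(A')\ge(1+v(A))s^{1/\beta}\ge(1+v(A))\big(1+\beta^{-1}\ln s\big).$$

Average this over the intersections of $A$ with the parts, with weights $s$. The entropy of these weights is at most $\Lambda$. Thus the average within-part variance $\bar v$ satisfies

$$\omega\,(v(A)-\bar v)\le\frac{1+v(A)}{v(A)}\cdot\frac\Lambda\beta\le\frac{20\Lambda^2}k .$$

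By the law of total covariance, the left side is $\omega\operatorname{tr}(V^{-1}D_A)$, where $D_A\succeq0$ is the between-part covariance of $A$. This trace only decreases as $V$ grows. Since $D=\sum_j\omega_jD_{A_j}$, summing over the steps proves the claim. ∎

We next show how to pass a family of tests that may depend arbitrarily on the forecast being tested.

**Lemma 3.** *Let $\mathcal K$ be a bounded closed box containing an unknown vector $a$. Let $\psi_\tau$ be at most $e^{3k}$ known bounded vector fields on $\mathcal K$. Suppose that, after any $b\in\mathcal K$ is chosen, an experiment returns variables $Z_\tau$ with conditional means $\langle\psi_\tau(b),a-b\rangle$ and conditional second moments at most $v$. Then one can choose $b_1,\dots,b_n$ sequentially, with one experiment each, so that with probability at least $1-2e^{-k}$,*

$$\frac1n\sum_{t=1}^n\langle\psi_\tau(b_t),a-b_t\rangle\le13\sqrt{kv/n}\qquad\text{for all }\tau .$$

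**Proof.** Let $\eta=\sqrt{k/(nv)}$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. We use $e^{\operatorname{clip}(z)}\le1+z+2z^2$, which holds for all real $z$.

Before step $t$, give test $\tau$ the weight $\exp\big(\sum_{s<t}\operatorname{clip}(\eta Z_{s,\tau})\big)$. Let $\Phi_{t-1}$ be the total weight and $\Psi$ the weighted average of the fields. Without running any experiment, compute $N$ iterates

$$b^{l+1}=\operatorname{Proj}_{\mathcal K}\big(b^l+N^{-1/2}\Psi(b^l)\big),\qquad b^1\in\mathcal K.$$

Telescoping $\|b^l-a\|^2$, as in Zinkevich [2003], gives

$$\frac1N\sum_{l=1}^N\langle\Psi(b^l),a-b^l\rangle\le\frac{\operatorname{diam}(\mathcal K)^2+\sup\|\Psi\|^2}{2\sqrt N}.$$

Take $N$ so large that this is at most $\eta v$, and draw $b_t$ uniformly from the iterates. Then $\mathbb E[\Phi_t\mid\text{past}]\le(1+3\eta^2v)\Phi_{t-1}$, so $\mathbb E\Phi_n\le e^{6k}$. By Markov's inequality, with probability at least $1-e^{-k}$, every test has $\sum_t\operatorname{clip}(\eta Z_{t,\tau})\le7k$.

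Write $g_{t,\tau}=\langle\psi_\tau(b_t),a-b_t\rangle$. Given the past and $b_t$,

$$\mathbb E\,e^{\eta g_{t,\tau}-\operatorname{clip}(\eta Z_{t,\tau})}\le e^{\eta g_{t,\tau}}(1-\eta g_{t,\tau}+2\eta^2v)\le e^{2\eta^2v}.$$

Markov's inequality and a union bound show that, with probability at least $1-e^{-k}$, every test has $\sum_t\big(\eta g_{t,\tau}-\operatorname{clip}(\eta Z_{t,\tau})\big)\le6k$. Adding the two bounds gives $\eta\sum_tg_{t,\tau}\le13k$. ∎

The main estimation lemma combines these tools.

**Lemma 4.** *Assume the hypotheses of Theorem 1. Let $S\subseteq\mathcal O$ with $|S|\le e^{d\Lambda}$. For each $i$, let $P_i\subseteq S\times S$ consist of pairs with $|f_i(x)-f_i(x')|\le5\epsilon$. If $|S|>e^\Lambda$, assume also that each pair lies within one cluster of Lemma 2. Then $O(\Lambda^9d(\bar d+m)/\epsilon^2)$ pulls in $S$ suffice to estimate all these differences within $O(\epsilon/\Lambda^2)$, with probability at least $1-2me^{-\Lambda}$.*

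**Proof.** Set

$$k=\max\{\Lambda,\ln|S|\},\qquad r=\lceil d\Lambda^5/k\rceil,\qquad n=\lceil rk\Lambda^4/\epsilon^2\rceil .$$

If $|S|>e^\Lambda$, use the design of Lemma 2. Otherwise put $Q=0$ and $W=0$, and omit every term involving $\phi$. Since $\Lambda^4\le r\le2d\Lambda^4$ and $Q\le8d\Lambda$,

$$w\sqrt{Q+r}+r^{-1/2}=O(\Lambda^{-2}).\tag{1}$$

Fix an objective with $P_i\ne\emptyset$ and drop its index.

*Step 1: Local linearization.* Define an unknown vector $a$, indexed by arms $x\in S$ and pairs $p=(x,x')\in P$, by

$$a_x=f(x)-f(c(x)),\qquad a_p=f(x)-f(x').$$

It lies in $\mathcal K=[-5\epsilon,5\epsilon]^{S\cup P}$. Give both $x$ and $p=(x,x')$ the known *level* $\ell_x=\ell_p=\hat f(c(x))\in[-1,1]$.

Let $G=(\mu^{-1})'$, extended by constants outside the range of $\mu$. Then $1\le G\le1/\kappa$, and $G$ is $\kappa^{-3}$-Lipschitz. The means of $x$, $x'$ and $c(x)$ are all within $O(w)$ of $\ell_x$. The mean value theorem therefore gives

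$$\theta^\top(x-c(x))=G(\ell_x)a_x+O(\epsilon w),\qquad\theta^\top(x-x')=G(\ell_p)a_p+O(\epsilon w).\tag{2}$$

Now fix any forecast $b\in\mathcal K$. Partition $S$ by the cell of $x$ and the integer $\lfloor b_x/(\epsilon w)\rfloor$. There are $O(1/(\epsilon w))\le e^\Lambda$ parts. Let $\phi$ and $W$ be as in Lemma 2 for this partition.

The feature $\phi$ has mean zero given $j$ and the part, and $W\theta=Q\,\mathbb E[\phi\,\theta^\top x]$. By (2), $\theta^\top x$ equals $G(\ell_x)(a_x-b_x)+O(\epsilon w)$ plus a quantity that is constant on each part. Hence

$$W\theta=Q\,\mathbb E\big[\phi\,\big(G(\ell_x)(a_x-b_x)+O(\epsilon w)\big)\big].\tag{3}$$

For the pairs, split $[-1,1]$ into $r$ equal intervals. Let $\gamma\in\mathbb R^r$ list the values of $G$ at their midpoints, and let $\iota(p)$ index the interval containing $\ell_p$. In $\mathbb R^{d+r}$, define

$$z_p=(x-x',\,-b_pe_{\iota(p)}),\qquad\vartheta=(\theta,\gamma).$$

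The vectors $z_p$ are known, $\|\vartheta\|=O(\sqrt r)$, and (2) gives

$$\vartheta^\top z_p=G(\ell_p)(a_p-b_p)+O\big(\epsilon(w+1/r)\big).\tag{4}$$

*Step 2: A design for this forecast.* Pad $\phi$ and $W$ with zeros to dimension $d+r$. Choose a distribution $\pi$ on $P$ maximizing $\ln\det M$, where

$$M=\frac{\lambda I+W}r+\Sigma,\qquad\Sigma=\sum_{q\in P}\pi_qz_qz_q^\top .$$

We claim that, for all $p\in P$,

$$\|z_p\|_{M^{-1}}^2\le\operatorname{tr}(M^{-1}\Sigma)\le11r.\tag{5}$$

The first inequality is the first-order optimality condition for $\pi$. If $|S|\le e^\Lambda$, then $r\ge d$ and the trace is at most $d+r\le2r$.

Otherwise Lemma 2 gives $\operatorname{tr}(V^{-1}D)\le r$, so $V^{-1/2}DV^{-1/2}$ has at most $2r$ eigenvalues above $1/2$. There is thus a subspace $U\subseteq\mathbb R^d\times\{0\}$, of codimension at most $3r$ in $\mathbb R^{d+r}$, on which $\lambda I+W\succeq V/2$ as quadratic forms. Each pair lies in one cluster, so

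$$(u^\top z_q)^2\le4\|u\|_V^2\le8r\|u\|_M^2\qquad(u\in U,\ q\in P).$$

Take an $M$-orthonormal basis of $U$ and extend it to an $M$-orthonormal basis of $\mathbb R^{d+r}$. The trace in (5) is the sum of $u^\top\Sigma u$ over this basis. For each $q$, the sum of $(u^\top z_q)^2$ over the basis of $U$ is the squared norm of the functional $u\mapsto u^\top z_q$ on $U$, which is at most $8r$. So $U$ contributes at most $8r$. Each of the at most $3r$ other basis vectors contributes at most 1, because $\Sigma\preceq M$. This proves (5).

*Step 3: The forecast error is a combination of tests.* Put $u_p=M^{-1}z_p$, so that $\|u_p\|_M^2\le11r$. For a function $\chi$ of the level, define the vector $\psi_{p,\chi}(b)$ by

$$\langle\psi_{p,\chi}(b),h\rangle=\frac Qr\,\mathbb E\big[(u_p^\top\phi)\chi(\ell_x)h_x\big]+\sum_q\pi_q(u_p^\top z_q)\chi(\ell_q)h_q .$$

By the Cauchy–Schwarz inequality,

$$\frac Qr\,\mathbb E|u_p^\top\phi|\le\sqrt{11Q},\qquad\sum_q\pi_q|u_p^\top z_q|\le\sqrt{11r},\qquad\frac\lambda r\|u_p\|\le\sqrt{11\lambda}.\tag{6}$$

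Expand $\vartheta^\top z_p=u_p^\top M\vartheta$ and substitute (3) and (4). By (6), the errors total

$$O\big(\sqrt{\lambda r}+\epsilon w\sqrt Q+\epsilon(w+1/r)\sqrt r\big).$$

Using (1), we obtain, for **every** $b\in\mathcal K$ and $p\in P$,

$$G(\ell_p)(a_p-b_p)=\langle\psi_{p,G}(b),a-b\rangle+O(\epsilon/\Lambda^2).\tag{7}$$

Our tests are the pairs $(p,\chi)$ with $p\in P$ and $\chi(\ell)=\pm\mathbf 1\{\ell\ge\ell'\}$, where $\ell'$ is the level of a cell. There are at most $10|S|^2/\epsilon\le e^{3k}$ tests. Their fields are known to the learner and are bounded by (6).

Sort the levels and telescope. This writes $G$, on the levels, as a nonnegative combination of these functions $\chi$, with coefficients summing to at most $\kappa^{-1}+2\kappa^{-3}$. The coefficients do not depend on $b$.

*Step 4: The experiment.* Make $n_0=\lceil Q/r\rceil$ independent draws $(j_l,x_l)$ from the shared design. Pull each $x_l$, obtaining a reward $y_l$ and a centered feature $\phi_l$. Also draw $q\sim\pi$ and pull its two arms, obtaining $y$ and $y'$. Put

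$$Z_{p,\chi}=\frac Q{rn_0}\sum_{l=1}^{n_0}(u_p^\top\phi_l)\chi(\ell_{x_l})(y_l-b_{x_l})+(u_p^\top z_q)\chi(\ell_q)(y-y'-b_q).$$

The offset $\chi(\ell_x)f(c(x))$ is constant on each part, so centering removes it in expectation. Therefore $\mathbb EZ_{p,\chi}=\langle\psi_{p,\chi}(b),a-b\rangle$. By (1), (6) and $\epsilon\le8w$, this mean has absolute value at most 1. The variance is at most

$$4u_p^\top Wu_p/r+9u_p^\top\Sigma u_p\le99r.$$

Lemma 3 thus applies with $v=100r$. With probability at least $1-2e^{-\Lambda}$, every test has average value at most $130\sqrt{kr/n}=O(\epsilon/\Lambda^2)$. Both signs are tested, so the same bound holds in absolute value. Averaging (7) over $b_1,\dots,b_n$ and using $G\ge1$ gives

$$\Big|a_p-\frac1n\sum_{t=1}^nb_{t,p}\Big|=O(\epsilon/\Lambda^2)\qquad\text{for all }p\in P .$$

*Step 5: Sharing.* The law of $(j_l,x_l)$ depends on neither the objective nor its forecast. Run the $m$ forecasters together. At each step, all of them choose their forecasts and then use the same $n_0$ shared pulls. The total number of pulls is

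$$n(n_0+2m)=O\big((dk\Lambda^5+md\Lambda^9)/\epsilon^2\big).$$

Since $k\le\Lambda(1+\bar d)$, this is the stated bound. A union bound over objectives completes the proof. ∎

We can now prove Theorem 1. Thinning leaves at most $5m/\epsilon\le e^{\Lambda/4}$ representatives per cluster. After Step 1 of Refine we therefore have $|S|\le e^{d\Lambda}$. Each pass of Step 2 leaves at most $e^{\Lambda/4}|S|^{1/4}\le|S|^{1/2}$ arms. Lemma 4 is thus called at most $\lceil\log_2d\rceil+1\le\Lambda$ times, which gives the stated number of pulls and failure probability.

An arm and all its $i$-ancestors lie in one $i$-cell. Arm–parent differences are hence at most $2\epsilon$, and the final ancestors of a tied pair differ by at most $5\epsilon$. So every call satisfies the hypotheses of Lemma 4. The zero estimates in Step 1 have error at most $\epsilon/\Lambda^2$, because $f_i$ is 1-Lipschitz.

Each tied difference is a sum of $O(\Lambda)$ estimated differences. Its total error is $O(\epsilon/\Lambda)$, which is at most $\epsilon/8$ for large $C_0$. ∎

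### 4.2 Proof of Theorem 2

We first supply the initial estimates.

**Lemma 5.** *With $\tilde O(md^3)$ pulls one can compute functions $\hat f_i:\mathcal X\to[-1,1]$ such that $\max_{i,x}|\hat f_i(x)-f_i(x)|\le w$ with probability at least $1-\delta/2$.*

**Proof.** Treat the objectives separately. Put $\xi=\kappa w/(12\sqrt{d\Lambda})$. To *measure* an arm, average $\lceil2\Lambda/\xi^2\rceil$ pulls. By Hoeffding's inequality, the error exceeds $\xi$ with probability at most $2e^{-\Lambda}$.

Start with $V=(w^2/8)I$ and $Y=\emptyset$. While some arm $x$ has $\|x-x'\|_{V^{-1}}>1$ for all $x'\in Y$, measure $x$. If the result is within $\xi$ of the measurement of some $x'\in Y$, add $(x-x')(x-x')^\top$ to $V$. Otherwise add $x$ to $Y$.

By Lemma 1, the first case occurs at most $2d\Lambda$ times. The second occurs at most $2/\xi+1$ times. So there are $\tilde O(d)$ measurements of $\tilde O(d^2)$ pulls each. With probability at least $1-\delta/2$, all measurements for all objectives are accurate.

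On that event each added difference satisfies $|\theta^\top(x-x')|\le3\xi/\kappa$, so

$$\|\theta\|_V^2\le w^2/8+18d\Lambda\xi^2/\kappa^2=w^2/4.$$

At termination, every $x$ has some $x'\in Y$ with $\|x-x'\|_{V^{-1}}\le1$, and hence $|f(x)-f(x')|\le w/2$. Let $\hat f(x)$ be the measurement of $x'$. Its error is at most $w/2+\xi\le w$. ∎

Refine is called at most $\Lambda$ times. With probability at least $1-\delta$, Lemma 5 and all these calls succeed. We work on that event.

The initial table is valid at scale $8w$. Suppose the table is valid at scale $\epsilon$. After Step 4 of Algorithm 1, new winners lead by at least $\epsilon/4$ and the remaining tied pairs differ by at most $\epsilon/2$. The table is then valid at scale $\epsilon/2$.

Only dominated arms are removed, so $\mathcal O^*\subseteq\mathcal O$ throughout, and every odd round is fair. Now let $x$ survive Step 2 at scale $\epsilon$. The maximum defining $\Delta x$ is attained at some $x'\in\mathcal O^*$. In at least one objective, $x'$ is not a declared winner over $x$. Hence $\Delta x\le\epsilon$, and the returned set is correct.

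A call at scale $\epsilon$ makes at most $N/\epsilon^2$ pulls, where $N=\tilde O(d(\bar d+m))$. Because the number of cells is capped, this also holds outside the success event. Summing a geometric series and adding the cost of Lemma 5 gives the budget.

For regret, the initial stage costs $\tilde O(md^3)$. A call at scale $\epsilon$ lasts at most $2N/\epsilon^2$ rounds, each with gap at most $\epsilon$. Scales above $\sqrt{N/T}$ therefore cost at most $4\sqrt{NT}$ in total. All other rounds together cost at most $T\max\{\sqrt{N/T},1/T\}$. ∎

### 4.3 Proof of Theorem 3

We give one arm set for the $d^2$ term and one for the $md$ term. The theorem follows by choosing the first when $m\le d$ and the second otherwise.

All rewards take values $\pm1$ and have means in $[-1/2,1/2]$. Two such variables with means $g$ and $g'$ have KL divergence at most $\frac43(g-g')^2$. We use Pinsker's inequality and the divergence decomposition: the KL divergence between two bandit experiments is the sum, over arms, of the expected number of pulls under the first times the per-pull divergence [Lattimore and Szepesvári, 2020, Lemma 15.1].

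**The $d^2$ term.** This is the standard hypercube argument. Let $\mathcal X=\{\pm d^{-1/2}\}^d$. For all $i$, let $\mu_i(z)=z/2$ and $\theta_i=\epsilon v/\sqrt d$, where $\epsilon\le1$ and $v$ is uniform on $\{\pm1\}^d$. The $m$ rewards are copies of one variable. Then $\Delta x$ is $\epsilon$ times the fraction of coordinates in which the sign of $x$ differs from $v$.

Flipping one coordinate of $v$ changes every mean by $\epsilon/d$. If $\epsilon\sqrt T\le d/4$, it changes the law of $T$ rounds by at most $1/4$ in total variation. Any arm chosen from these observations then has each sign wrong with probability at least $3/8$, so its expected gap is at least $3\epsilon/8$.

Taking $\epsilon=d/(4\sqrt T)$ gives regret at least $3d\sqrt T/32$. For identification take $\epsilon=8\epsilon_*$. An arm picked from the output, or any arm if the output is empty, has expected gap at most $\frac34\epsilon_*+\frac14\epsilon<3\epsilon/8$. The budget must therefore exceed $d^2/(16\epsilon^2)$.

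**The $md$ term.** Let $n=d-4$, and let $s_1,\dots,s_n$ be the first $n$ squarefree positive integers. They are at most $2n$, because the sum of $p^{-2}$ over primes is below $1/2$. Put $t_i=i/m$ and $\rho=1/(2nm^2)$. The $K=mn+1$ arms are the origin and

$$x_{ij}=\tfrac13\Big(\tfrac{s_j}{2n}(1,t_i,t_i^2),\ 1,\ e_j\Big),\qquad i\in[m],\ j\in[n].$$

Reward coordinates are independent. Fix $\epsilon\le c_1\rho^2$ for a small absolute constant $c_1$.

In the null instance, every link is $z/2$ and $\theta_l=\frac13(-t_l^2,\,2t_l,\,-1,\,-\epsilon,\,0)$. Then

$$9\,\theta_l^\top x_{ij}=-s_j(l-i)^2\rho-\epsilon .$$

The origin dominates every other arm, and $\Delta x_{ij}\ge\epsilon/18$.

Alternative $(i,j)$ changes only objective $i$. Add $\frac23\epsilon e_j$ to the last block of $\theta_i$. This raises $9\theta_i^\top x_{lj}$ by $2\epsilon$ for every $l$, and affects no other arm. Fix a smooth $\varphi$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Use the link $\mu_i(z)=\nu(9z)/18$, where

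$$\nu(u)=u-2\epsilon\sum_{h=1}^\infty\varphi\big(u/\rho+s_jh^2\big).$$

The bumps have disjoint supports, so $|\nu'-1|=O(\epsilon/\rho)$ and $|\nu''|=O(\epsilon/\rho^2)$, with absolute constants. Assumptions 1–3 thus hold for small $c_1$.

For $l\ne i$, a bump exactly cancels the increase at $x_{lj}$. For $j'\ne j$, no bump touches $x_{lj'}$, since $s_{j'}(l-i)^2\ne s_jh^2$ for all $h\ge1$ by uniqueness of the squarefree part. No bump touches the origin or $x_{ij}$.

Exactly one mean has therefore changed: $f_i(x_{ij})$ has risen from $-\epsilon/18$ to $\epsilon/18$. The arm $x_{ij}$ is now the unique maximizer of objective $i$, so it is Pareto optimal.

Let $N_{ij}$ count the pulls of $x_{ij}$, and let $\mathbb E_0$ denote expectation under the null. The KL divergence from the null to alternative $(i,j)$ is at most $\epsilon^2\mathbb E_0N_{ij}/2$. By Pinsker's inequality, if the probabilities of some event under these two instances differ by at least $1/2$, then

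$$\mathbb E_0N_{ij}\ge\epsilon^{-2}.\tag{8}$$

For identification, take $\epsilon=19\epsilon_*$. The event that the output contains $x_{ij}$ has probability at most $1/4$ under the null and at least $3/4$ under the alternative. Summing (8) over $(i,j)$ shows that the budget is at least $mn/\epsilon^2$.

For regret, take $\epsilon=\sqrt{K/T}$, which is at most $c_1\rho^2$ when $T\ge Cd^5m^9$. Consider the event

$$\sum_t\Pi_t(x_{ij})\ge T/(2K).$$

Fairness gives it probability at least $3/4$ under alternative $(i,j)$. The sum has null expectation $\mathbb E_0N_{ij}$. If this expectation were below $T/(8K)$, the event would have null probability at most $1/4$. Then (8) would give $\mathbb E_0N_{ij}\ge T/K$, a contradiction. Hence

$$\mathbb E_0PR(T)\ge(K-1)\cdot\frac T{8K}\cdot\frac\epsilon{18}\ge\frac{\sqrt{KT}}{288}.$$

Since $K\ge mn\ge md/5$, both claims follow. ∎

## 5 Conclusion and Future Work

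On a fixed finite arm set, with smooth links whose slopes are bounded above and away from zero, the whole Pareto front can be learned at a parametric rate without knowing the links. In the range of Corollary 1, the optimal fair Pareto regret is $\tilde\Theta(\sqrt{d(d+m)T})$.

Several questions remain. Lemma 2 maximizes over subsets of arms, and we do not know whether the optimal rate is attainable in polynomial time. We have not optimized the logarithmic factors, the dependence on $\kappa$, or the horizon at which the bounds meet. Our method also uses repeated pulls, so arm sets that change between rounds would need further ideas.
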